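# PSK Revisited: An Adjoint-Free Convergence Proof for $K$-Level Physics-Based Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling $K$ implicit physics steps is an optimization problem with $K$ nested lower levels. Pan (2026) proved that the Penalized Single-loop $K$-level method (PSK) finds an $\epsilon$-stationary control in $O(\epsilon^{-3})$ gradient iterations. We give a self-contained proof from three short lemmas. Pairing the penalty gradient with a tangent of the exact chain removes the adjoint recursions. Delaying the penalty parameter by one iteration makes the potential monotone and removes the separate drift analysis. The algorithm, its output rule, and the stationarity measure are unchanged. Every originally admissible parameter choice is covered, and the rate constant is no larger. One further induction gives the result for hard constraints with a constant band.

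## 1. Introduction

An implicit simulator advances a physical system by minimizing an energy. A controller acting over $K$ steps therefore optimizes through a chain of $K$ minimizers. PSK (Pan, 2026) does this without linear solves. It keeps the states as variables, penalizes their energy gaps, and slowly increases the penalty. Its main theorem bounds the projected gradient of the true loss by $C^\star T^{-1/3}$ after $T$ iterations, with an exponent that is the same for all $K$.

The proof of that theorem uses fifteen lemmas, a proposition, and a Lyapunov theorem. Its longest part builds two backward recursions, one for exact adjoints and one for penalty multipliers, and propagates their difference through perturbed inverse Hessians. This raises a question:

> *Can the rate of PSK be proved, with no loss in the constant, without computing an adjoint?*

We show that it can. The proof has the following ingredients.

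- **One cancellation replaces both backward recursions.** The gradient of the total gap is orthogonal to the tangents of the exact chain, up to a second-order error. A single inner product then turns penalized stationarity into stationarity of the true loss. We need no adjoint, no multiplier, and no comparison of inverse matrices (Lemma 4).
- **A lagged potential decreases at every step.** We weight the gap at iterate $t$ by the penalty of iterate $t-1$. The penalty increase is then charged at the point where PSK has just evaluated its direction, so no residual has to be carried to the next iterate (Lemma 5).
- **Hard constraints need one convex set.** The estimates hold on a product of convex tubes, and a short induction keeps the iterates there (Section 4.2).

We prove Theorems 1 and 2 of Pan (2026) in their formal versions. The lower bound and the navigation instances in that paper are separate results, which we do not revisit.

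## 2. Related Work

**Value-gap penalties.** The closest work is Pan (2026), which contains the only earlier proof of these theorems that we know. The method, the assumptions, and the form of the constants are taken from there. So are the error bound of Lemma 3, the half-window argument, and the warm-start and feasibility arguments of Appendix B, all of which we prove again. Adding a tracking error to the potential follows Kwon et al. (2023; 2024), whose bilevel methods need $\widetilde O(\epsilon^{-3})$ deterministic iterations. Chen et al. (2023) reach $\widetilde O(\epsilon^{-2})$ with two time scales. These bilevel results concern other algorithms and a single lower level.

**Conversion to the implicit loss.** For one lower level, the cancellation behind Lemma 4 appears in Kwon et al. (2023, Lemmas 3.1 and A.2) and in Lu and Mei (2024), written with an explicit inverse Hessian. Our observation is that it needs only the differentiated optimality condition. It therefore applies stage by stage along a chain, and it reproduces Pan's constants exactly.

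**Growing penalties.** Paying for a penalty increase through an error bound is a known technique; see Alacaoglu and Wright (2023) and Pan (2026). We change only the iterate at which the payment is made.

## 3. Problem Statement

Fix a depth $K\ge1$, a control set $\mathcal X\subseteq\mathbb R^{n_x}$, and an initial state $y_0\in\mathbb R^{n_y}$. Stage $i$ has an energy $f_i(a,y)$ that is strongly convex in $y$. Its parameter $a$ consists of the control and the previous state. The stage maps and the exact chain are
$$
s_i(a):=\arg\min_y f_i(a,y),\qquad \widehat y_0(x):=y_0,\qquad \widehat y_i(x):=s_i(x,\widehat y_{i-1}(x)).
$$
Write $\widehat w(x):=(x,\widehat y_1(x),\dots,\widehat y_K(x))$. Given a task loss $F$, the goal is to minimize $\varphi(x):=F(\widehat w(x))$ over $\mathcal X$. Stationarity is measured by
$$
\mathcal G^\varphi_{\bar\alpha}(x):=\bar\alpha^{-1}\|x-\operatorname{proj}_{\mathcal X}(x-\bar\alpha\nabla\varphi(x))\|.
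$$

**Penalized formulation.** For $w=(x,y_1,\dots,y_K)\in\mathcal W:=\mathcal X\times\mathbb R^{Kn_y}$, put $a_i(w):=(x,y_{i-1})$ and
$$
R_i(a,z):=f_i(a,z)-f_i(a,s_i(a)),\qquad R(w):=\sum_{i=1}^KR_i(a_i(w),y_i),\qquad \Phi_\rho:=F+\rho R.
$$
Substituting estimates $b=(b_1,\dots,b_K)$ for the unknown minimizers gives
$$
\mathcal L_\rho(w,b):=F(w)+\rho\sum_{i=1}^K\bigl[f_i(a_i(w),y_i)-f_i(a_i(w),b_i)\bigr].
$$
On a stage function, $\nabla_y$ differentiates the last argument. On a function of $w$, it differentiates all $K$ states.

## 4. PSK: An Adjoint-Free Analysis

### 4.1. Smooth stages

**Algorithm.** PSK starts from any $w_0\in\mathcal W$ and any trackers $b_0$. It uses $\rho_t=\rho_0(1+\beta t)^{1/3}$ and $\alpha_t=c_\alpha/\rho_t$. For $t=0,\dots,T-1$, it does the following.

1. For each $i$, take $m$ gradient steps of size $\gamma$ on $f_i(a_i(w_t),\cdot)$, starting at $b_{i,t}$. Call the result $b_{i,t+1}$.
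2. Set $\hat\nabla_t:=\nabla_w\mathcal L_{\rho_t}(w_t,b_{t+1})$ and $w_{t+1}:=\operatorname{proj}_{\mathcal W}(w_t-\alpha_t\hat\nabla_t)$.
3. Record the certificate
$$
C_t:=\Bigl[2\alpha_t^{-2}\|w_{t+1}-w_t\|^2+2\kappa_0\rho_t^2\mu^{-2}\sum_i\|\nabla_yf_i(a_i(w_t),b_{i,t})\|^2\Bigr]^{1/2}.
$$

The output is $w_{t^\star}$, where $t^\star$ minimizes $C_t$ over $\lfloor T/2\rfloor\le t<T$. Appendices A.1 and A.2 specify the constants.

**Theorem 1** (PSK convergence, informal). *For smooth, strongly convex stages, $\mathcal G^\varphi_{\bar\alpha}(x_{t^\star})\le C^\star T^{-1/3}$ whenever $T\ge1$ and $\bar\alpha\ge\alpha_{t^\star}$.*

**Sketch of proof.** The lagged potential drops by a multiple of $C_t^2/\rho_t$ at each step, so $C_{t^\star}=O(T^{-1/3})$. The error bound then puts the output $w$ within $O(1/\rho)$ of $\widehat w(x)$. For a tangent $\dot w=D\widehat w(x)\dot x$, we have $\langle\nabla R(w),\dot w\rangle=O(1/\rho^2)$. Hence $\langle\nabla\Phi_\rho(w),\dot w\rangle$ equals $\langle\nabla\varphi(x),\dot x\rangle$ up to $O(1/\rho)=O(T^{-1/3})$. The formal statement is in Appendix A.3 and the proof is in Appendix A.4.

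### 4.2. Constant-band constraints

To handle constraints $h_l(p,y)\le0$ on the previous state $p$ and the new state $y$, Pan adds a cubic wall to each energy. The resulting derivatives are bounded only on bounded sets.

**Theorem 2** (Constrained PSK convergence, informal). *Under the constant-band assumption, warm-started PSK has the rate of Theorem 1 on the surrogate. All exact surrogate states are feasible and satisfy the banded Fritz–John conditions.*

**Sketch of proof.** A small potential keeps each state near its stage minimizer and makes the next step short. The new state thus lies in a ball around the old minimizer, and this ball is inside the tube by assumption. The tubes are convex, so they contain the segments used in the estimates. Appendix B gives the details.

## 5. Conclusion

The rate of PSK follows from an error bound, a tangent cancellation, and a monotone potential. The depth enters the constants through scalar geometric sums and factors of $K$. The analysis, like the algorithm, needs no adjoint.

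## AI Usage Disclosure

An AI assistant wrote this paper, including its proofs.

---

## A. Smooth stages

### A.1. Assumptions

**Assumption 1** (Smooth strongly convex stages).

1. $\mathcal X$ is nonempty, closed, and convex.
2. $F\ge F_{\rm lo}>-\infty$, $\|\nabla F\|\le G_F$, and $\nabla F$ is $L_F$-Lipschitz.
3. Each $f_i$ is $C^2$ with an $L_H$-Lipschitz Hessian. With $0<\mu<L_{yy}$ and $L_{ay}>0$,
$$
\mu I\preceq\nabla^2_{yy}f_i\preceq L_{yy}I,\quad \|\nabla^2_{ay}f_i\|\le L_{ay},\quad \|\nabla^2_{aa}f_i\|\le L_{aa},\quad \|\nabla^2f_i\|\le L_f.
$$

This is Pan's global assumption, with the gradient Lipschitz bounds on $f_i$ written as Hessian bounds. Compactness of $\mathcal X$ is not needed.

### A.2. Parameter Schedule

**Constants.** Fix $m\ge1$, $0<\gamma\le1/L_{yy}$, and $\rho_0>0$. Set
$$
M:=\frac{L_{ay}}\mu,\quad L_\star:=L_{aa}+L_{ay}M,\quad \chi:=\frac{L_{yy}}\mu,\quad q:=\sqrt{1-\gamma\mu},\quad \widetilde q:=q^m,\quad \kappa_0:=(K+1)(L_{ay}\widetilde q)^2.
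$$
With $X_0=H_0=0$, the depth sums are
$$
W_i:=\sum_{k=0}^{K-i}M^k,\qquad X_i:=\sum_{k=1}^iM^k,\qquad H_i:=W_i+MH_{i-1}.
$$
Put $A:=L_{yy}W_1^2/\mu^2$ and choose
$$
0<c_\alpha\le\min\Bigl\{\frac1{2(L_F/\rho_0+K(L_f+L_\star))},\ \frac{1-\widetilde q}{8M\sqrt{K\kappa_0}}\Bigr\},\qquad
0<\beta\le\min\Bigl\{\frac{1-\widetilde q}4,\ \frac{c_\alpha}{4A}\Bigr\}.\tag{1}
$$
With $c_\Psi:=4c_\alpha\kappa_0/(1-\widetilde q)$, the initial budget is
$$
B_0:=\Phi_{\rho_0}(w_0)-F_{\rm lo}+c_\Psi\rho_0\sum_i\|b_{i,0}-s_i(a_i(w_0))\|^2+\frac{4AG_F^2}{\rho_0}.
$$
The conversion constants are
$$
c_\varphi:=1+\sum_iX_i,\qquad c_{\rm b1}:=\frac{c_\varphi L_F}\mu\Bigl(\sum_iH_i^2\Bigr)^{1/2},\qquad
c_{\rm b2}:=\frac{L_H}{\mu^2}\sum_i(H_{i-1}+H_i)(1+X_{i-1}+X_i)W_i.
$$
We abbreviate $P(E):=c_{\rm b1}(E+G_F)+c_{\rm b2}(E+G_F)^2$.

### A.3. What PSK achieves

**Theorem 1** (PSK convergence). *Let Assumption 1 and (1) hold, and let $w_0\in\mathcal W$ and $b_0$ be arbitrary. For all $T\ge1$ and $\bar\alpha\ge\alpha_{t^\star}$,*
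$$
\mathcal G^\varphi_{\bar\alpha}(x_{t^\star})\le C^\star(B_0)\,T^{-1/3},
$$
*where*
$$
C_E(B):=4\sqrt{\frac{\rho_0B}{c_\alpha}},\qquad C^\star(B):=c_\varphi\chi C_E(B)+\frac{2^{1/3}}{\rho_0\beta^{1/3}}P\bigl(\chi C_E(B)\bigr).
$$

**Comparison with the original.** This implies the formal Theorem 1 of Pan (2026). That theorem imposes a third cap on $\beta$, and its $C_E$ has the larger factor $(32\cdot2^{1/3})^{1/2}$ in place of $4$. The other constants agree with ours:

- $B_0$ agrees because $\omega_3=2AG_F^2$ in Pan's notation.
- Pan's $c_\varphi$ is $1+\sum_iMW_i$, and $MW_i=X_{K+1-i}$. Thus $c_\varphi$ and $c_{\rm b1}$ agree.
- Pan's $c_{\rm b2}$ expands to $L_H\mu^{-2}\sum_j(H_{j-1}+H_j)W_j(1+M)\sum_{i=1}^jM^{j-i}$, and $(1+M)\sum_{i=1}^jM^{j-i}=1+X_{j-1}+X_j$.

### A.4. Proofs

**Idea of the proof.** We test $\nabla R$ in two ways. Its state components bound the distance to the stage minimizers (Lemma 3). Its components along the exact chain vanish to second order (Lemma 4). The first fact pays for the growth of the penalty (Lemma 5), and the second bounds the bias.

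#### A.4.1. Auxiliary lemmas

**Standard facts.** The implicit function theorem for $\nabla_yf_i(a,s_i(a))=0$ shows that $s_i$ is $C^1$ with $\|Ds_i\|\le M$. Hence $\widehat w$, $\varphi$, and $R$ are $C^1$. Let $r=\|z-s_i(a)\|$. Integrating the bounds on $\nabla^2_{yy}f_i$ from $s_i(a)$ to $z$ gives
$$
\mu r\le\|\nabla_yf_i(a,z)\|\le L_{yy}r,\qquad
\tfrac\mu2r^2\le R_i(a,z)\le\tfrac{L_{yy}}2r^2,\qquad
\|z-\gamma\nabla_yf_i(a,z)-s_i(a)\|\le qr.\tag{2}
$$
By the chain rule and stationarity of $s_i(a)$,
$$
\nabla R_i(a,z)=\nabla f_i(a,z)-\nabla f_i(a,s_i(a)).\tag{3}
$$
The last term equals $(\nabla_af_i(a,s_i(a)),0)$, which is $L_\star$-Lipschitz in $a$. Each summand of $R$ reads a subset of the coordinates of $w$, so $\nabla R$ is $K(L_f+L_\star)$-Lipschitz.

In the next two lemmas, fix $w\in\mathcal W$ and write $a_i=a_i(w)$ and $r_i=\|y_i-s_i(a_i)\|$.

**Lemma 3** (Error bound). *If $\|\nabla_yR(w)\|\le\mu\sigma$, then $r_i\le W_i\sigma$ for all $i$, and $R(w)\le\frac A2(\mu\sigma)^2$.*

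*Proof.* The state $y_i$ is the output of stage $i$ and, if $i<K$, an input of stage $i+1$. By (2) and (3), the first role contributes a vector of norm at least $\mu r_i$ to $\nabla_{y_i}R$. The second contributes a vector of norm at most $L_{ay}r_{i+1}$. Put $\sigma_i:=\|\nabla_{y_i}R(w)\|/\mu$, with $\sigma_i=r_i=0$ for $i>K$. Then
$$
r_i\le\sigma_i+Mr_{i+1},\qquad\text{so}\qquad r_i\le\sum_{k=0}^{K-1}M^k\sigma_{i+k}\le W_i\sigma.
$$
Each shifted vector $(\sigma_{i+k})_{i=1}^K$ has Euclidean norm at most $\sigma$. The triangle inequality therefore gives $(\sum_ir_i^2)^{1/2}\le W_1\sigma$, and (2) gives the bound on $R(w)$. ∎

**Lemma 4** (Tangent cancellation). *If $\rho>0$ and $\|\nabla_y\Phi_\rho(w)\|\le E$, then*
$$
\|\nabla\varphi(x)-\nabla_x\Phi_\rho(w)\|\le(c_\varphi-1)E+P(E)/\rho.
$$

*Proof.* Lemma 3 applies with $\sigma:=(E+G_F)/(\rho\mu)$. By induction on $i$, every $z$ on the segment from $s_i(a_i)$ to $y_i$ satisfies
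$$
\|z-\widehat y_i\|\le r_i+M\|y_{i-1}-\widehat y_{i-1}\|\le H_i\sigma.\tag{4}
$$
Fix a unit vector $\dot x$, let $\dot w=(\dot x,\dot y):=D\widehat w(x)\dot x$, and put $\dot y_0:=0$. Since $\|\dot y_i\|\le M(1+\|\dot y_{i-1}\|)$, we have $\|\dot y_i\|\le X_i$. Thus $\|\dot y\|\le c_\varphi-1$ and $\|\dot w\|\le c_\varphi$. The chain rule $\langle\nabla\varphi(x),\dot x\rangle=\langle\nabla F(\widehat w),\dot w\rangle$ gives
$$
\langle\nabla\varphi(x)-\nabla_x\Phi_\rho(w),\dot x\rangle
=\langle\nabla_y\Phi_\rho(w),\dot y\rangle+\langle\nabla F(\widehat w)-\nabla F(w),\dot w\rangle-\rho\langle\nabla R(w),\dot w\rangle.\tag{5}
$$
The first term is at most $(c_\varphi-1)E$. By (4), the second is at most $c_{\rm b1}(E+G_F)/\rho$.

For the third, put
$$
\widehat v_i:=(x,\widehat y_{i-1},\widehat y_i),\quad \dot v_i:=(\dot x,\dot y_{i-1},\dot y_i),\quad n_i:=(0,0,y_i-s_i(a_i)),\quad v_i(\theta):=(a_i,s_i(a_i))+\theta n_i.
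$$
The identity $\nabla_yf_i(\widehat v_i)=0$ holds for every control. Differentiating it along $\dot x$ shows that the last block of $\nabla^2f_i(\widehat v_i)\dot v_i$ is zero. This vector is therefore orthogonal to $n_i$, and (3) yields
$$
\langle\nabla R(w),\dot w\rangle=\sum_i\int_0^1\bigl\langle\bigl[\nabla^2f_i(v_i(\theta))-\nabla^2f_i(\widehat v_i)\bigr]\dot v_i,\ n_i\bigr\rangle\,d\theta.
$$
By (4), the bracket has norm at most $L_H(H_{i-1}+H_i)\sigma$. Also $\|\dot v_i\|\le1+X_{i-1}+X_i$ and $\|n_i\|\le W_i\sigma$. So the third term of (5) is at most $\rho\mu^2\sigma^2c_{\rm b2}=c_{\rm b2}(E+G_F)^2/\rho$. Maximize over $\dot x$. ∎

#### A.4.2. Proof of the main result

**One iteration.** Define the scaled step and the scaled tracking error by
$$
\eta_t:=\frac{\|w_{t+1}-w_t\|}{c_\alpha},\qquad e_t:=\Bigl(\kappa_0\sum_i\|b_{i,t}-s_i(a_i(w_t))\|^2\Bigr)^{1/2}.
$$
By (3), $\hat\nabla_t$ differs from $\nabla\Phi_{\rho_t}(w_t)$ only in using $b_{i,t+1}$ for $s_i(a_i(w_t))$ inside $\nabla_af_i$. By (2), the inner loop multiplies each tracking error by at most $\widetilde q$. With Cauchy–Schwarz, this gives
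$$
\|\hat\nabla_t-\nabla\Phi_{\rho_t}(w_t)\|\le\rho_tL_{ay}\widetilde q\sum_i\|b_{i,t}-s_i(a_i(w_t))\|\le\rho_te_t.\tag{6}
$$
The states are not projected, so the state part of $\hat\nabla_t$ has norm at most $\rho_t\eta_t$. Combining this with (6), and applying (2) to the gradients in $C_t$, we get
$$
\|\nabla_y\Phi_{\rho_t}(w_t)\|\le\rho_t(\eta_t+e_t)\le C_t\le\chi\rho_t\sqrt{2(\eta_t^2+e_t^2)}.\tag{7}
$$

**The lagged potential.** Put $\rho_{-1}:=\rho_0$ and
$$
N_t:=R(w_t)+\frac{4c_\alpha}{1-\widetilde q}\,e_t^2,\qquad
V_t:=F(w_t)-F_{\rm lo}+\rho_{t-1}N_t+\frac{4AG_F^2}{\rho_{t-1}}.
$$
Then $V_t\ge0$ and $V_0=B_0$.

**Lemma 5** (Monotonicity). *For all $t\ge0$, $\displaystyle V_{t+1}\le V_t-\frac{c_\alpha}{8\chi^2\rho_t}C_t^2$.*

*Proof.* By (1), $\nabla\Phi_{\rho_t}$ is $\rho_t/(2c_\alpha)$-Lipschitz. The projection inequality gives $\langle\hat\nabla_t,w_{t+1}-w_t\rangle\le-c_\alpha\rho_t\eta_t^2$. The descent lemma and (6) then give
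$$
\Phi_{\rho_t}(w_{t+1})-\Phi_{\rho_t}(w_t)\le c_\alpha\rho_t\bigl(-\eta_t^2+\eta_te_t+\tfrac14\eta_t^2\bigr)\le c_\alpha\rho_t\bigl(e_t^2-\tfrac12\eta_t^2\bigr).
$$
Each stage minimizer moves by at most $Mc_\alpha\eta_t$, so (1) implies
$$
e_{t+1}\le\widetilde qe_t+M\sqrt{K\kappa_0}\,c_\alpha\eta_t\le\widetilde qe_t+(1-\widetilde q)\eta_t/8.
$$
By convexity of the square, $e_{t+1}^2-e_t^2\le(1-\widetilde q)(\eta_t^2/64-e_t^2)$. Together with the descent estimate, this gives
$$
F(w_{t+1})-F(w_t)+\rho_t(N_{t+1}-N_t)\le-c_\alpha\rho_t\bigl(\tfrac7{16}\eta_t^2+3e_t^2\bigr).\tag{8}
$$

By (7), $\|\nabla_yR(w_t)\|\le\eta_t+e_t+G_F/\rho_t$. Lemma 3 thus gives $R(w_t)\le\frac32A(\eta_t^2+e_t^2+G_F^2/\rho_t^2)$. The schedule satisfies
$$
0\le\rho_t-\rho_{t-1}\le\frac{\beta\rho_t}3,\qquad \frac{\rho_t-\rho_{t-1}}{\rho_t^2}\le\frac1{\rho_{t-1}}-\frac1{\rho_t}.
$$
With the two caps on $\beta$ in (1), we obtain
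$$
(\rho_t-\rho_{t-1})N_t\le c_\alpha\rho_t\bigl(\tfrac18\eta_t^2+\tfrac18e_t^2+\tfrac13e_t^2\bigr)+\tfrac32AG_F^2\Bigl(\frac1{\rho_{t-1}}-\frac1{\rho_t}\Bigr).\tag{9}
$$
Adding (8) and (9) gives $V_{t+1}-V_t\le-\frac14c_\alpha\rho_t(\eta_t^2+e_t^2)$. The last inequality in (7) finishes the proof. ∎

*Proof of Theorem 1.* Lemma 5 gives $\sum_tC_t^2/\rho_t\le8\chi^2B_0/c_\alpha$. The output window contains at least $T/2$ indices. Since $\beta\le1$, each of them satisfies $\beta T/2\le1+\beta t\le T$. Hence, at $t=t^\star$,
$$
C_t\le\chi C_E(B_0)T^{-1/3},\qquad \frac1{\rho_t}\le\frac{2^{1/3}}{\rho_0\beta^{1/3}}T^{-1/3}.\tag{10}
$$
Let $\lambda:=\bar\alpha/\alpha_t\ge1$, and let $\hat\nabla_t^x$ be the control block of $\hat\nabla_t$. The vector $x_t-\alpha_t\hat\nabla^x_t-x_{t+1}$ lies in the normal cone of $\mathcal X$ at $x_{t+1}$, and so does $\lambda$ times it. Thus
$$
x_{t+1}=\operatorname{proj}_{\mathcal X}\bigl(x_t-\bar\alpha\hat\nabla_t^x+(\lambda-1)(x_t-x_{t+1})\bigr).
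$$
Compare this point with $\operatorname{proj}_{\mathcal X}(x_t-\bar\alpha\nabla\varphi(x_t))$ by nonexpansiveness. Then use (6), (7), and Lemma 4 with $E=C_t$:
$$
\begin{aligned}
\mathcal G^\varphi_{\bar\alpha}(x_t)&\le\alpha_t^{-1}\|x_t-x_{t+1}\|+\|\nabla\varphi(x_t)-\hat\nabla_t^x\|\\
&\le\rho_t(\eta_t+e_t)+\|\nabla\varphi(x_t)-\nabla_x\Phi_{\rho_t}(w_t)\|\\
&\le c_\varphi C_t+P(C_t)/\rho_t.
\end{aligned}
$$
Insert (10) and use $P(C_t)\le P(\chi C_E(B_0))$. ∎

## B. Constant-band constraints

Let $g_i(a,y)$ be the stage energies and let $h_l(p,y)\le0$, $1\le l\le N_h$, be the constraints. Given $0<\tau<\sigma_*$ and $\Upsilon>0$, set
$$
d:=\frac{\tau+\sigma_*}2,\qquad \Lambda:=\frac\Upsilon{\sigma_*-d},\qquad \Gamma:=\frac{d\Lambda}{3(1-\tau/d)^2}.
$$
The wall is $\psi(u):=\Gamma(1-u/d)_+^3$ for $u\ge0$ and $\psi(u):=\Gamma(1-3u/d+3u^2/d^2)$ for $u<0$. Throughout this appendix,
$$
f_i:=g_i+\sum_l\psi(-h_l),
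$$
and $s_i$, $\widehat y_i$, and $\varphi$ refer to these surrogates.

**Assumption 2** (Constant-band class of Pan, 2026). Items 1 and 2 of Assumption 1 hold, and $\mathcal X$ is compact. All $g_i$ and $h_l$ are $C^2$, with Hessians that are Lipschitz on bounded sets. In $y$, each $g_i$ is $\mu$-strongly convex and each $h_l$ is convex.

There are compact convex tubes $\mathcal Y_0\subseteq\dots\subseteq\mathcal Y_K$, cores $\mathcal S_i\subseteq\mathcal Y_i$ with $y_0\in\mathcal S_0$, and a radius $r_{\rm in}>0$. For all $i$ and $x\in\mathcal X$, writing $s=s_i(x,p)$, they satisfy the following.

- **(F)** If $p\in\mathcal S_{i-1}$, some $\bar y$ has $h_l(p,\bar y)\le-\sigma_*$ for all $l$ and $\langle\nabla_yg_i(x,p,\bar y),\bar y-s\rangle-\mu\|\bar y-s\|^2\le\Upsilon$.
- **(XT)** If $p\in\mathcal S_{i-1}$ and $h_l(p,s)\le-\tau$ for all $l$, then $s\in\mathcal S_i$.
- **(NI)** If $p\in\mathcal Y_{i-1}$, the closed ball $\mathbb B_{r_{\rm in}}(s)$ lies in $\mathcal Y_i$.

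### B.1. Parameter Schedule

Let $Y:=\max_{y\in\mathcal Y_K}\|y\|$ and $D:=\operatorname{diam}\mathcal Y_K$. Define
$$
\mathcal Q:=\mathcal X\times\mathcal Y_1\times\dots\times\mathcal Y_K,\qquad \mathcal D:=\mathcal X\times\mathbb B_{Y+1}(0)\times\mathbb B_{Y+D+1}(0).
$$
The wall is convex and nonincreasing, and $\psi''$ is Lipschitz. So each $f_i$ is $C^2$ and $\mu$-strongly convex in $y$ everywhere, and item 3 of Assumption 1 holds on $\mathcal D$ with finite constants. Use these constants in Appendix A.2.

Put $B_{\rm cb}:=\max_{\mathcal Q}F-F_{\rm lo}+2$ and $r_{\rm cb}:=r_{\rm in}/(8(1+M))$. In addition to (1), require
$$
\rho_0\ge\max\Bigl\{4AG_F^2,\ \frac{2B_{\rm cb}}{\mu r_{\rm cb}^2},\ \frac{B_{\rm cb}}{c_\Psi r_{\rm cb}^2},\ \frac{c_\alpha G_F}{r_{\rm cb}}\Bigr\}.\tag{11}
$$
Pan's schedule meets both conditions: it chooses $c_\alpha$ as if $\rho_0=1$ and then enlarges $\rho_0$.

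**Warm start.** Choose $x_0\in\mathcal X$ and an integer $m_0\ge0$ with
$$
q^{m_0}D\le r_{\rm warm}:=\min\{r_{\rm cb},(K\rho_0L_{yy})^{-1/2},(2c_\Psi\rho_0K)^{-1/2}\}.
$$
Put $y_{0,0}:=y_0$. For $i=1,\dots,K$, take $m_0$ gradient steps of size $\gamma$ on $f_i(x_0,y_{i-1,0},\cdot)$, starting at $y_0$. Use the result as both $y_{i,0}$ and $b_{i,0}$.

### B.2. What warm-started PSK achieves

**Theorem 2** (Constrained PSK convergence). *Under Assumption 2 and the choices above,*
$$
\mathcal G^\varphi_{\bar\alpha}(x_{t^\star})\le C^\star(B_{\rm cb})T^{-1/3}\qquad(T\ge1,\ \bar\alpha\ge\alpha_{t^\star}).
$$
*Moreover, fix any $x\in\mathcal X$ and any stage $i$, and put $u_l:=-h_l(\widehat y_{i-1},\widehat y_i)$ and $\lambda_l:=-\psi'(u_l)\ge0$. Then, with derivatives taken at $(x,\widehat y_{i-1},\widehat y_i)$,*
$$
u_l\ge\tau,\quad \sum_l\lambda_l\le\Lambda,\quad \nabla_yg_i+\sum_l\lambda_l\nabla_yh_l=0,\quad \lambda_l(u_l-d)_+=0,\quad \lambda_lu_l\le\frac{4\Gamma}9.\tag{12}
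$$

In Pan's terminology, (12) makes $\widehat y_i$ a feasible $4\Gamma/9$-KKT point. Normalizing $(1,\lambda_1,\dots,\lambda_{N_h})$ to sum to one makes it a $d$-banded Fritz–John point with objective weight at least $(1+\Lambda)^{-1}$. If $N_h=0$, the sums are empty and this weight is $1$.

### B.3. Proofs

*Proof of Theorem 2.*

**Where the estimates hold.** By (NI), $s_i$ maps $\mathcal X\times\mathcal Y_{i-1}$ into $\mathcal Y_i$, so $\widehat w(x)\in\mathcal Q$ for $x\in\mathcal X$. For trajectories in $\mathcal Q$, Appendix A.4.1 therefore uses the upper bounds on $f_i$ only within the convex set $\mathcal X\times\mathcal Y_{i-1}\times\mathcal Y_i\subseteq\mathcal D$. Thus its Lipschitz bounds and Lemmas 3 and 4 hold on $\mathcal Q$.

Suppose $w_t\in\mathcal Q$ and each $b_{i,t}$ lies in $\mathbb B_{r_{\rm in}}(s_i(a_i(w_t)))$. By (2), the inner iterates stay in these balls, so (6) and (7) hold. If also $w_{t+1}\in\mathcal Q$, then Lemma 5 holds at $t$, because $\mathcal Q$ is convex. We now show by induction that $w_t\in\mathcal Q$ and $V_t\le B_{\rm cb}$.

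**Base case.** Suppose $y_{i-1,0}\in\mathcal Y_{i-1}$, and let $s=s_i(x_0,y_{i-1,0})$. Both $y_0$ and $s$ lie in $\mathcal Y_K$, so the warm start begins in $\mathbb B_D(s)\subseteq\mathbb B_{Y+D}(0)$. By (2), it stays in this ball and ends within $r_{\rm warm}$ of $s$. Then (NI) gives $y_{i,0}\in\mathcal Y_i$. Hence $w_0\in\mathcal Q$, and (2) and (11) give
$$
V_0\le\max_{\mathcal Q}F-F_{\rm lo}+K\rho_0\bigl(\tfrac12L_{yy}+c_\Psi\bigr)r_{\rm warm}^2+1\le B_{\rm cb}.
$$

**Inductive step.** We have $\rho_0N_t\le V_t\le B_{\rm cb}$. By (2) and (11), both $y_{i,t}$ and $b_{i,t}$ lie within $r_{\rm cb}$ of $s_i(a_i(w_t))$. Comparing their gradients with the gradient at this minimizer shows that stage $i$ contributes a vector of norm at most $2\rho_tL_fr_{\rm cb}$ to $\hat\nabla_t$. By (1) and (11),
$$
\|w_{t+1}-w_t\|\le\alpha_t\|\hat\nabla_t\|\le\frac{c_\alpha G_F}{\rho_0}+2c_\alpha KL_fr_{\rm cb}\le2r_{\rm cb}.
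$$
So $y_{i,t+1}$ is within $3r_{\rm cb}\le r_{\rm in}$ of $s_i(a_i(w_t))$, and (NI) gives $w_{t+1}\in\mathcal Q$. Lemma 5 now gives $V_{t+1}\le V_t$, which closes the induction. The proof of Theorem 1 then applies, with $B_0\le B_{\rm cb}$.

**Exact states.** This part is Pan's Slater-type argument, and it does not involve the algorithm. Induct on $i$, assuming $p:=\widehat y_{i-1}\in\mathcal S_{i-1}$. Write $s=\widehat y_i$ and suppress the arguments $x$ and $p$. The third relation in (12) is stationarity of $s$. The fourth holds because $\psi'$ vanishes on $[d,\infty)$.

Take $\bar y$ from (F). Convexity of $h_l$, stationarity, and strong convexity of $g_i$ give
$$
(\sigma_*-d)\sum_l\lambda_l\le\sum_l\lambda_l(\sigma_*-u_l)\le\sum_l\lambda_l\langle\nabla_yh_l(s),s-\bar y\rangle=\langle\nabla_yg_i(s),\bar y-s\rangle\le\Upsilon.
$$
Thus $\sum_l\lambda_l\le\Lambda=-\psi'(\tau)$. Since $-\psi'$ is strictly decreasing on $(-\infty,d]$, every $u_l$ is at least $\tau$. Then (XT) gives $s\in\mathcal S_i$, which continues the induction. Finally,
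$$
\lambda_lu_l\le3\Gamma\max_{0\le v\le1}v(1-v)^2=\frac{4\Gamma}9.\qquad∎
$$
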